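# A NECESSARY AND SUFFICIENT CONDITION FOR CONVERGENCE OF CONSTRAINED AVERAGE CONTINUOUS-TIME MARKOV DECISION MODELS UNDER DRIFT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a continuous-time Markov decision process $\mathcal M_\infty$ with countably many states, compact action sets and finitely many average cost constraints, together with models $\mathcal M_n$ whose data converge to it state by state. We assume nonexplosion, a drift inequality in which the costs may compensate for instability, and one stabilizing policy in each model, with a common Lyapunov function of restricted growth. Irreducibility is not assumed. We prove that all limit points of the optimal values lie between two numbers determined by the invariant measures of $\mathcal M_\infty$. Both numbers occur as limits, and so does every intermediate number if the lower one is finite. Hence the optimal values converge to that of $\mathcal M_\infty$ along every such sequence if and only if the two numbers agree. The results contain the convergence theorems of Zhang and Xiong (2019) and cover queueing models with transient policies.

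**Keywords** continuous-time Markov decision processes; constrained average criteria; finite-state approximation; multichain models; occupation measures

**2000 Mathematics Subject Classification** 90C40; 60J27

## 1 Introduction

A Markov decision problem with infinitely many states is usually solved numerically through a finite model, and one needs to know whether the computed value is close to the true one. For average criteria this is delicate. Transitions of vanishing rate can change the recurrent classes, and even without control the stationary laws of truncated chains may fail to converge [11].

For discrete time, Altman [2] proved convergence of finite approximations of denumerable constrained problems, and [5] treated general sequences of discounted models. Saldi [15] approximated constrained average problems on compact spaces under drift and minorization conditions. Sennott's approximating sequence method [16], applied to one constraint in [17], allows unstable policies and gives sufficient conditions in terms of the relative values and the truncation scheme. For finite state spaces, regular and singular perturbations were studied in [1, 3], and the linear programming value of weakly communicating constrained models in [18].

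For continuous-time Markov decision processes (CTMDP), unconstrained models were approximated in [14] and constrained discounted models in [10]. The closest work is that of Zhang and Xiong [19], who proved convergence of optimal values and policies under constrained average criteria. They require exponential drift inequalities for $w^2$ and $w^{2+\eta}$ under all actions, rates and costs of order $w$, irreducibility of every stationary policy in every model, and the Slater condition.

The present paper improves [19] in two ways.

1) *The stability hypotheses are weaker* (Assumption 2.1). If the costs penalize large states, only one policy in each model has to be stabilizing, subject to a growth condition on its Lyapunov function. If all actions satisfy a common drift inequality, it need not be exponential, and no bound on the rates is needed.

2) *Irreducibility and the Slater condition are replaced by a necessary and sufficient condition.* Under Assumptions 2.1 and 3.1, we determine the smallest and the largest possible limits $\underline J$ and $\overline J$ of the optimal values. Convergence holds along all approximating sequences exactly when $\underline J=\overline J$.

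To our knowledge this characterization is new. It is qualitative, and we do not obtain a rate of convergence.

The upper bound uses the convex analytic method [8], with a drift inequality modelled on one used for diffusions in [6]. The lower bound uses the decomposition into closed classes [7] and the classical idea of time sharing between stationary policies (cf. [4]). The main step is to construct cycles whose expected costs can be bounded using only finitely many rows of the transition rates.

Section 2 describes the models. Section 3 studies invariant measures and constructs the cycles. Section 4 contains the convergence theorems and three examples.

## 2 The Models

**Notation** Put $\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$, $\mu(u):=\int u\,d\mu$ and $\sup\emptyset:=-\infty$. For nonnegative functions $u,v$ on a countable set, "$u\to\infty$" means that $\{u\le t\}$ is finite for every $t$. We write $u\ll v$ if for each $\varepsilon>0$ there is a constant $M$ with $u\le\varepsilon v+M$.

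For $n\in\overline{\mathbb N}$ let
$$\mathcal M_n:=\big\{S_n,\ (A(i),i\in S_n),\ q_n(\cdot|i,a),\ r_n(i,a),\ (c_n^l(i,a),d_n^l,1\le l\le p),\ \gamma_n\big\}.$$
The sets $S_n$, finite or not, increase to the countable set $S_\infty$. Each $A(i)$ is a nonempty compact metric space, and $K_n:=\{(i,a):i\in S_n,\ a\in A(i)\}$. The rates are measurable, conservative and stable, that is, $\sup_a|q_n(i|i,a)|<\infty$. We set $q_n(j|i,a):=0$ for $j\notin S_n$. The reward $r_n$ and the costs $c_n^l$ are measurable and bounded on each $A(i)$. The real numbers $d_n^l$ are the constraint bounds, $p=0$ is allowed, and $\gamma_n$ is the initial law. Write
$$c_n^0:=-r_n,\qquad |c_n|:=\sum_{l=0}^p|c_n^l|,\qquad Q_nu(i,a):=\sum_jq_n(j|i,a)u(j).$$
We usually omit the index $\infty$ from the data, writing $S,K,q,Q,r,c^l,d^l$.

A policy $\pi$ is a predictable kernel $\pi(da|\omega,t)$ concentrated on $A(\xi_{t-})$, where $\xi_t$ is the state process. We refer to [9, 12] for the construction of the expectation $E^\pi_{\gamma,n}$. For a randomized stationary policy $\varphi$, put $u(i,\varphi):=\int u(i,a)\varphi(da|i)$. Inside expectations, $\int u\,dt$ abbreviates $\int\!\int u(\xi_t,a)\pi(da|\omega,t)\,dt$.

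**Assumption 2.1** There are nonnegative functions $U,V,f,g$ on $S$ with $f\to\infty$ and $g\ll f$, a constant $b\ge0$, a finite set $C\subset S$ and stationary policies $\psi_n$ such that, for all $n\in\overline{\mathbb N}$:

(a) $\mathcal M_n$ is nonexplosive for every policy and initial state, and $\gamma_n(U+V)<\infty$;

(b) $Q_nU\le b-f+|c_n|$ and $c_n^l\ge-g$ on $K_n$, for $0\le l\le p$;

(c) $Q_nV(i,\psi_n)\le-1-|c_n|(i,\psi_n)$ for $i\in S_n\setminus C$;

(d) either $V\ll U$, or
$$\sum_jq(j|i,a)\big(V(i)-V(j)\big)^+\le b\big(1+f(i)+|c|(i,a)\big)\quad\text{on }K.\tag{2.1}$$

**Remark 2.1** If the costs $c_n^l$ are uniformly bounded below and $|c_n|\ge f$, then (b) holds with $U=0$ and puts no restriction on the rates. Part (c) concerns a single policy in each model. Part (d) cannot be omitted (Example 4.2).

Call $\pi$ *admissible* for $\mathcal M_n$ if $E^\pi_{\gamma_n,n}\int_0^T|c_n|\,dt<\infty$ for all $T$. For such a policy define probability measures on $K_n$ and the average criteria by
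$$\mu^\pi_{n,T}(u):=\frac1TE^\pi_{\gamma_n,n}\int_0^Tu\,dt,$$
$$J_n^0(\pi):=\liminf_{T\to\infty}\mu^\pi_{n,T}(r_n),\qquad J_n^l(\pi):=\limsup_{T\to\infty}\mu^\pi_{n,T}(c_n^l),\quad 1\le l\le p.$$

**Definition 2.1** (i) An admissible policy is *feasible* if $J_n^l(\pi)\le d_n^l$ for $1\le l\le p$. The optimal value $J_n^*$ is the supremum of $J_n^0$ over feasible policies.

(ii) $\mathcal M_\infty$ satisfies the *Slater condition* if some admissible $\pi$ has $J^0_\infty(\pi)>-\infty$ and $J^l_\infty(\pi)<d^l$ for $1\le l\le p$.

(iii) For stationary policies, $\varphi_n\to\varphi$ means that $\varphi_n(\cdot|i)\to\varphi(\cdot|i)$ weakly for every $i$.

By [9, Theorem 1], to each policy and initial law there corresponds a Markov policy which, if nonexplosive, has the same state-action marginals at all times. Thus $J_n^*$ is unchanged if only Markov policies are allowed, as in [19].

## 3 Preliminary Results

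**Assumption 3.1** (a) For all $i,j,l$, the functions $q(j|i,\cdot)$ and $c^l(i,\cdot)$ are continuous, and $\sup_aQV(i,a)<\infty$.

(b) $d_n^l\to d^l$ for $1\le l\le p$, and for every $i\in S$,
$$\sup_{a\in A(i)}\Big\{\sum_j(1+V(j))\,|q_n(j|i,a)-q(j|i,a)|+\sum_{l=0}^p|c_n^l(i,a)-c^l(i,a)|\Big\}\to0.$$

We call $\{\mathcal M_n\}$ an *approximating sequence* for $\mathcal M_\infty$ if Assumptions 2.1 and 3.1 hold for some choice of $U,V,f,g,b,C,\psi_n$. In that case the constant sequence $\mathcal M_n\equiv\mathcal M_\infty$ is also an approximating sequence.

For finite $F\subset S_n$, let $\tau_F$ be the first exit time from $F$. The rates are bounded on $F$, so Dynkin's formula
$$E^\pi_{i,n}u(\xi_{t\wedge\tau_F})=u(i)+E^\pi_{i,n}\int_0^{t\wedge\tau_F}Q_nu\,ds\tag{3.1}$$
holds whenever $u\ge0$ and $\sup_aQ_nu(j,a)<\infty$ for $j\in F$. For a stationary policy $\varphi$ it suffices that $Q_nu(j,\varphi)<\infty$ on $F$. In a nonexplosive model, $\tau_F\uparrow\infty$ a.s. as $F\uparrow S_n$.

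The first lemma shows that our assumptions include the uniformly stable case.

**Lemma 3.1** *Suppose that $U\to\infty$, $f\to\infty$, $g\ll f$, $b\ge0$ and*
$$Q_nU\le b-f,\qquad |c_n|\le g,\qquad \gamma_n(U)<\infty\qquad(n\in\overline{\mathbb N}).\tag{3.2}$$
*Suppose also that $d_n^l\to d^l$ and that, for all $i,j,l$, the functions $q_n(j|i,\cdot)$ and $c_n^l(i,\cdot)$ converge uniformly to the continuous functions $q(j|i,\cdot)$ and $c^l(i,\cdot)$. Then $\{\mathcal M_n\}$ is an approximating sequence, and every policy is admissible and has finite criteria.*

**Proof** Adding $1$ to $f$ and $b$, we may assume $f\ge1$. By (3.1), the probability of leaving $F$ by time $t$, starting from $i$, is at most $(U(i)+bt)/\inf_{j\notin F}U(j)$. This gives nonexplosion. Formula (3.1) also gives $\mu^\pi_{n,T}(f)\le b+\gamma_n(U)/T$, which proves the last assertion.

Let $\phi(s)$ be the supremum of $(1+g)/f$ over $\{U\ge s\}$, taken to be $0$ if this set is empty. Then $\phi$ is bounded and decreases to $0$. Hence $V(i):=2\int_0^{U(i)}\phi(s)\,ds$ satisfies $V\ll U$ and
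$$V(j)-V(i)\le2\phi(U(i))\,(U(j)-U(i)).$$
Outside $C:=\{f\le2b\}$ we obtain
$$Q_nV\le2\phi(U)(b-f)\le-\phi(U)f\le-1-g.$$
Thus Assumption 2.1 holds with arbitrary $\psi_n$.

Finally, fix $i$. The sums $\sum_{j\ne i}q_n(j|i,a)U(j)\le b+|q_n(i|i,a)|U(i)$ are bounded uniformly in $a$ and $n$. Since $(1+V)/U$ vanishes at infinity, the series $\sum_j(1+V(j))|q_n(j|i,a)|$ have uniformly small tails. Termwise convergence therefore implies Assumption 3.1. ∎

In the rest of this section, Assumptions 2.1 and 3.1 are in force.

**Lemma 3.2** (a) *If $\pi$ is admissible for $\mathcal M_n$, then*
$$\mu^\pi_{n,T}(f)\le b+\frac{\gamma_n(U)}T+\mu^\pi_{n,T}(|c_n|),\qquad \big|\mu^\pi_{n,T}(q_n(j|\cdot))\big|\le\frac1T\quad(j\in S_n).$$

(b) *With $\sigma_C:=\inf\{t\ge0:\xi_t\in C\}$, we have $E^{\psi_n}_{i,n}\int_0^{\sigma_C}(1+|c_n|)\,dt\le V(i)$.*

**Proof** For the first inequality, apply (3.1) to $U$ and let $F\uparrow S_n$. The numbers of jumps into and out of $j$ during $[0,T]$ differ by at most one, and the latter has finite mean. The difference of their means is $T\mu^\pi_{n,T}(q_n(j|\cdot))$, which gives the second inequality. For (b), apply (3.1) to $V$, let $F\uparrow S_n\setminus C$, and then let $t\to\infty$. ∎

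Every probability measure on $K$ can be written as $(m\otimes\varphi)(i,da):=m(i)\varphi(da|i)$. Define
$$\Lambda:=\{\mu=m\otimes\varphi:\ m\text{ is an invariant law of }\mathcal M_\infty\text{ under }\varphi,\ \mu(|c|)<\infty\}.$$
For $D\subset S$, let $\Lambda(D)$ consist of those $\mu\in\Lambda$ with $m(D)=1$.

**Lemma 3.3** (a) *A probability measure $\mu$ on $K$ with $\mu(|c|)<\infty$ belongs to $\Lambda$ if and only if $\mu(q(j|\cdot))\le0$ for all $j$, and then equality holds. In particular, $\Lambda$ is convex.*

(b) *For $\mu\in\Lambda$ and any $B\subset S$, the following holds in $[0,\infty]$:*
$$\sum_{i\notin B,\,j\in B}\int q(j|i,a)\mu(i,da)=\sum_{i\in B,\,j\notin B}\int q(j|i,a)\mu(i,da).\tag{3.3}$$

(c) *Let $\mu=m\otimes\varphi\in\Lambda$ and $m(x)>0$. Let $\mu^x$ be $\mu$ conditioned on the communicating class of $x$ under $\varphi$. Then $\sum_xm(x)\mu^x=\mu$, and for $u\in L^1(\mu)$,*
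$$E_x^\varphi\int_0^t|u|\,ds\le\frac{t\,\mu(|u|)}{m(x)},\qquad\lim_{t\to\infty}\frac1tE_x^\varphi\int_0^tu\,ds=\mu^x(u).\tag{3.4}$$
*Moreover, $\mu(f)\le b+\mu(|c|)$.*

**Proof** (b) For the stationary process, the numbers of jumps into and out of $B$ during $[0,1]$ are a.s. finite and satisfy $N_{\rm in}+1_B(\xi_0)=N_{\rm out}+1_B(\xi_1)$. Take expectations.

(a) Necessity, with equality, is (3.3) for $B=\{j\}$. Conversely, write $\mu=m\otimes\varphi$, $q_{ij}:=q(j|i,\varphi)$ and $q_j:=-q_{jj}$. Starting from $m$, let $p^k_j(t)$ be the probability of being in $j$ at time $t$ after at most $k$ jumps. Then $p_j^0(t)\le m(j)$ and
$$p^{k+1}_j(t)=m(j)e^{-q_jt}+\int_0^t\sum_{i\ne j}p^k_i(s)q_{ij}e^{-q_j(t-s)}\,ds.$$
Since $\sum_{i\neq j}m(i)q_{ij}\le m(j)q_j$, induction gives $p_j^k(t)\le m(j)$. The law of $\xi_t$ is therefore at most $m$. By nonexplosion it equals $m$.

(c) Invariance gives $P_x^\varphi(\xi_t=j)\le m(j)/m(x)$. By the standard theory of nonexplosive chains [13, Chapter 3], the support of $m$ is a union of closed positive recurrent classes, and $P_x^\varphi(\xi_t=j)$ tends to the mass that $\mu^x$ gives to $j$. Dominated convergence yields (3.4). Lemma 3.2(a) with initial law $\delta_x$ and Fatou's lemma give $\mu^x(f)\le b+\mu^x(|c|)$. Now average over $x$. ∎

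**Lemma 3.4** *For $n$ in an infinite subset of $\mathbb N$, let $\mu_n$ be probability measures on $K_n$ such that*
$$\mu_n(f)\le b+1+\mu_n(|c_n|)<\infty,\qquad \mu_n(q_n(j|\cdot))\to0,\qquad \sup_n\mu_n(c_n^l)<\infty$$
*for all $j$ and $0\le l\le p$. Then a subsequence converges weakly to some $\mu\in\Lambda$, and along it $\mu(c^l)\le\liminf\mu_n(c_n^l)$ for $0\le l\le p$.*

**Proof** For a suitable constant $M$,
$$|c_n|\le\sum_lc_n^l+2(p+1)g\le\sum_lc_n^l+\tfrac12f+M.$$
Hence $\sup_n\mu_n(f)<\infty$. Since $f\to\infty$ and the sets $A(i)$ are compact, a subsequence converges weakly to a probability measure $\mu$. Since $g\ll f$, we have $\mu_n(g)\to\mu(g)<\infty$.

By Assumption 3.1, the integrals of $c_n^l$ and $q_n(j|\cdot)$ over each set $\{i\}\times A(i)$ converge. Fatou's lemma in $i$, applied to $c_n^l+g\ge0$, gives the stated inequalities and $\mu(|c|)<\infty$. Applied to $q_n(j|i,\cdot)\ge0$ for $i\ne j$, it gives $\mu(q(j|\cdot))\le0$. By Lemma 3.3(a), $\mu\in\Lambda$. ∎

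Draw an edge from $i$ to $j\ne i$ if $q(j|i,a)>0$ for some $a$. Let $R(i)$ be the set of states reachable from $i$, including $i$. A set is *closed* if no edge leaves it. A *basic class* is a minimal nonempty closed set. Distinct basic classes are disjoint, and $R(i)=D$ for every state $i$ of a basic class $D$.

**Lemma 3.5** *There are finitely many basic classes, and every $R(i)$ contains one.*

**Proof** By Lemma 3.2(b), every $R(i)$ meets $C$, so there are at most $|C|$ basic classes. Choose $z\in R(i)\cap C$ minimizing $|R(z)\cap C|$. Given $j\in R(z)$, pick $z'\in R(j)\cap C$. By minimality, $R(z')\cap C=R(z)\cap C$, so $z\in R(z')\subset R(j)$. Thus $R(j)=R(z)$ for all $j\in R(z)$, and $R(z)$ is a basic class. ∎

**Definition 3.1** Call $\mu\in\Lambda$ *feasible* if $\mu(c^l)\le d^l$ for $1\le l\le p$, and *strictly feasible* if all these inequalities are strict. For a basic class $D$ put
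$$v(D):=\sup\{\mu(r):\mu\in\Lambda(D)\text{ strictly feasible}\}.$$
The *lower* and *upper values* of $\mathcal M_\infty$ are
$$\underline J:=\min_Dv(D),\qquad\overline J:=\sup\{\mu(r):\mu\in\Lambda\text{ feasible}\}.$$
The model is *weakly communicating* if it has exactly one basic class $D$ and $\Lambda=\Lambda(D)$.

**Remark 3.1** (i) Apply Lemma 3.4 to the constant sequence of models and a maximizing sequence of measures. It follows that $\overline J<\infty$, and that the supremum is attained if $\overline J>-\infty$.

(ii) If $\mathcal M_\infty$ is weakly communicating and has a strictly feasible measure, then $\underline J=\overline J$. Indeed, mixing a small amount of that measure into a feasible measure makes it strictly feasible.

(iii) A single irreducible stationary policy makes $\mathcal M_\infty$ weakly communicating.

The next lemma says that the cost of returning to $C$ after a long run is negligible compared with the length of the run.

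**Lemma 3.6** *Let $\mu=m\otimes\varphi\in\Lambda$ and $m(x)>0$. Then, with the supremum taken over finite sets $F\ni x$,*
$$\sup_FE_x^\varphi V(\xi_{t\wedge\tau_F})=o(t)\quad\text{as }t\to\infty.$$

**Proof** It suffices to find, for each $\varepsilon>0$, a constant $M$ and a function $W\ge0$ to which (3.1) applies, such that $V\le M+W$ and $\mu((QW)^+)\le\varepsilon$. Then (3.1) and (3.4) bound the supremum by $M+W(x)+t\varepsilon/m(x)$.

If $V\ll U$, take for $W$ a small multiple of $U$ and use $(QU)^+\le b+|c|$.

If (2.1) holds, take $W:=(V-M)^+$. Note that
$$(W(j)-W(i))^+=\int_M^\infty1_{\{V(i)\le s<V(j)\}}\,ds.$$
Integrating (3.3) for $B=\{V>s\}$ over $s>M$, we get
$$\begin{aligned}\mu((QW)^+)&\le\int\sum_jq(j|i,a)(W(j)-W(i))^+\,d\mu\\&=\int\sum_jq(j|i,a)(W(i)-W(j))^+\,d\mu\le b\,\mu\big((1+f+|c|)1_{\{V>M\}}\big).\end{aligned}$$
By Lemma 3.3(c), the last term tends to $0$ as $M\to\infty$. ∎

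**Lemma 3.7** *Let $\beta\in\mathbb R^{p+1}$. Suppose that for every basic class $D$ there is $\mu\in\Lambda(D)$ with $\mu(c^l)<\beta^l$ for $0\le l\le p$. Then for all large $n$, the model $\mathcal M_n$ has an admissible policy $\pi$ such that*
$$\limsup_{T\to\infty}\mu^\pi_{n,T}(c_n^l)\le\beta^l,\qquad0\le l\le p.$$

**Proof** Put $e_n^l:=c_n^l-\beta^l$ and $B:=1+\max_l|\beta^l|$, so that $|e_n^l|\le B(1+|c_n|)$.

*Step 1: a cycle starting from $z\in C$.* Choose a basic class $D\subset R(z)$ and a measure $\mu=m\otimes\varphi\in\Lambda(D)$ as in the hypothesis. By Lemma 3.3(c), there is a finite subset $X$ of the support of $m$ with
$$\sum_{x\in X}m(x)\mu^x(e^l)<0,\qquad0\le l\le p.\tag{3.5}$$
Let $\chi$ be a stationary policy such that each $\chi(\cdot|i)$ has full support in $A(i)$. By continuity, every edge has positive rate under $\chi$. Let $G$ be a finite set containing a path from $z$ to each $x\in X$. Then, in $\mathcal M_\infty$,
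$$\alpha(x):=P_z^\chi(\xi_1=x,\ \tau_G>1)>0,\qquad x\in X.$$
Given $h>0$ and a finite set $F\supset G$, put $t_x:=h\,m(x)/\alpha(x)$. In any model $\mathcal M_n$ with $S_n\supset F\cup C$, a cycle consists of three phases.

I. Use $\chi$ until time $1\wedge\tau_G$.

II. If phase I ends at a state $x\in X$, use $\varphi$ for $t_x$ time units or until the process leaves $F$, whichever comes first. Otherwise skip this phase.

III. Use $\psi_n$ until the process is in $C$.

Let $\zeta$ be the time at which phase III begins. By Lemma 3.2(b), the expected integral of $e_n^l$ over the cycle is at most
$$\Gamma_n^l:=E_{z,n}\Big[\int_0^\zeta e_n^l\,dt+BV(\xi_\zeta)\Big].$$

*Step 2: choice of $h$ and $F$.* Since $V\ge0$,
$$\Gamma_\infty^l\le M_0+\sum_{x\in X}\alpha(x)E_x^\varphi\Big[\int_0^{t_x\wedge\tau_F}e^l\,dt+BV(\xi_{t_x\wedge\tau_F})\Big],$$
where $M_0:=BE_z^\chi[\int_0^{1\wedge\tau_G}(1+|c|)\,dt+V(\xi_{1\wedge\tau_G})]$ is finite and does not depend on $h$ or $F$. As $F\uparrow S$, the expected integral tends to $E_x^\varphi\int_0^{t_x}e^l\,dt$ by dominated convergence. Hence (3.4) and Lemma 3.6 give
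$$\limsup_{F\uparrow S}\Gamma_\infty^l\le M_0+h\sum_{x\in X}m(x)\mu^x(e^l)+o(h)\qquad(h\to\infty).$$
By (3.5), we can fix first $h$ and then $F$ so that $\Gamma_\infty^l<0$ for all $l$.

*Step 3: passage to $\mathcal M_n$.* For a stationary policy $\vartheta$, a finite set $H$, a function $u\ge0$ and $i\in H$,
$$E^\vartheta_{i,n}\Big[\int_0^{t\wedge\tau_H}e_n^l\,ds+u(\xi_{t\wedge\tau_H})\Big]=\Big(\exp(tL_n)\,u|_H+\int_0^t\exp(sL_n)\,y_n\,ds\Big)(i),$$
where
$$L_n:=(q_n(j|i,\vartheta))_{i,j\in H},\qquad y_n(i):=e_n^l(i,\vartheta)+\sum_{j\notin H}q_n(j|i,\vartheta)u(j).$$
Apply this formula to phase II with $u=BV$. Then apply it to phase I, with $u$ equal to the result for phase II on $X$ and to $BV$ elsewhere. By Assumption 3.1, all the finite matrices and vectors involved converge. Thus $\Gamma_n^l\to\Gamma_\infty^l$. Since $C$ is finite, for all large $n$ we have $\Gamma_n^l\le0$ for every $l$ and every $z\in C$.

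*Step 4: long-run averages.* Fix such an $n$. Let $\pi$ use $\psi_n$ until $\theta_0:=\sigma_C$ and then perform successive cycles, which start at times $\theta_0<\theta_1<\cdots$. Fix $l$ and put
$$Y_k:=\int_{\theta_k}^{\theta_{k+1}}e_n^l\,dt,\qquad Z_k:=B\int_{\theta_k}^{\theta_{k+1}}(1+|c_n|)\,dt.$$
Given the history $\mathcal F_{\theta_k}$, the law of the next cycle depends only on $\xi_{\theta_k}\in C$. Under each of these finitely many laws $Z_k$ is integrable, because phases I and II have bounded duration and take place in a finite set, and $E_{z,n}V(\xi_\zeta)<\infty$. Hence there are $\delta>0$ and a finite function $\eta$, with $\eta(M)\to0$ as $M\to\infty$, such that
$$E[Y_k|\mathcal F_{\theta_k}]\le0,\qquad E[(Z_k-M)^+|\mathcal F_{\theta_k}]\le\eta(M),\qquad E[1\wedge(\theta_{k+1}-\theta_k)|\mathcal F_{\theta_k}]\ge\delta.$$

Let $N:=\#\{k\ge0:\theta_k\le T\}$. Since $\{k<N\}\in\mathcal F_{\theta_k}$,
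$$\delta EN\le E\sum_{k<N}1\wedge(\theta_{k+1}-\theta_k)\le T+1.$$
Thus $\theta_k\to\infty$ a.s. and $E\sum_{k<N}Z_k\le\eta(0)EN<\infty$. Together with Lemma 3.2(b), this shows that $\pi$ is admissible.

If $N\ge1$, the part of the last cycle after time $T$ contributes at most $Z_{N-1}$ in absolute value. So in all cases
$$\int_0^Te_n^l\,dt\le B\int_0^{\theta_0}(1+|c_n|)\,dt+\sum_{k<N}Y_k+M+\sum_{k<N}(Z_k-M)^+.$$
The expectation of the right side is at most $B\gamma_n(V)+M+\eta(M)(T+1)/\delta$. Divide by $T$, let $T\to\infty$, and then let $M\to\infty$. ∎

## 4 The Main Results

Limits in this section are taken in $[-\infty,\infty]$.

**Theorem 4.1** *Suppose that Assumptions 2.1 and 3.1 hold.*

(a) *We have*
$$\underline J\le\liminf_{n\to\infty}J_n^*\le\limsup_{n\to\infty}J_n^*\le\overline J\qquad\text{and}\qquad\underline J\le J_\infty^*\le\overline J.$$

(b) *Let $y$ be $\underline J$ or $\overline J$ or, if $\underline J>-\infty$, any number between them. Then some approximating sequence for $\mathcal M_\infty$ has optimal values tending to $y$. It is obtained from $\{\mathcal M_n\}$, on the same state spaces, by adding uncontrolled jumps of total rate at most $\varepsilon_n$ and shifting the bounds $d_n^l$ by at most $\varepsilon_n$, where $\varepsilon_n\to0$.*

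(c) *The optimal values tend to $J_\infty^*$ along every approximating sequence for $\mathcal M_\infty$ if and only if $\underline J=\overline J$.*

**Proof** (a) Let $y<\underline J$ be real. Each of the finitely many basic classes carries a strictly feasible measure with reward greater than $y$. So Lemma 3.7 applies with $\beta^0=-y$ and $\beta^l=d^l-\eta$, for some $\eta>0$. Since $d_n^l\ge d^l-\eta$ for large $n$, we get $J_n^*\ge y$ for large $n$.

For the upper bound, suppose that for infinitely many $n$ there are feasible policies $\pi_n$ with $J_n^0(\pi_n)>y_n$, where $y_n\to y\in\mathbb R$. Choose $T_n\ge n+\gamma_n(U)$ so large that $\mu_n:=\mu^{\pi_n}_{n,T_n}$ satisfies
$$\mu_n(r_n)>y_n,\qquad\mu_n(c_n^l)\le d_n^l+1/n\quad(1\le l\le p).\tag{4.1}$$
By Lemmas 3.2(a) and 3.4, a subsequence converges to a feasible $\mu\in\Lambda$ with $\mu(r)\ge y$. Thus $y\le\overline J$, and so $\limsup J_n^*\le\overline J$. The bounds on $J_\infty^*$ follow by taking the constant sequence.

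(b) By (a), there is nothing to prove if $\overline J=-\infty$. Otherwise let $\mu^*=m\otimes\varphi$ attain $\overline J$. Choose a basic class $D$ with $v(D)=\underline J$ and a state $z\in D$. Put $\kappa:=1/(1+U+V)$. For $i\ne j$ and $\lambda\in[0,1]$ define
$$\Delta_\lambda(i,j):=\kappa(i)\kappa(j)\big[(1-\lambda)1_{\{i\notin D,\ j=z\}}+\lambda m(j)\big].$$
Then
$$\sum_{j\ne i}\Delta_\lambda(i,j)\big(1+U(j)+V(j)\big)\le\kappa(i)\le1.\tag{4.2}$$
For $n\in\overline{\mathbb N}$, $0<\varepsilon\le1/2$ and real $\delta$, define $\mathcal M_n(\varepsilon,\lambda,\delta)$ as follows. Add $\varepsilon\Delta_\lambda(i,j)$ to the rate from $i$ to $j$ for distinct $i,j\in S_n$, adjust the diagonal, and replace each $d_n^l$ by $d_n^l+\delta$.

*The assumptions are preserved.* The added jumps can be generated by thinning an independent Poisson process of rate one. Between its points the state moves as in $\mathcal M_n$ under some policy, so there is no explosion. By (4.2), each of $Q_nU$, $Q_nV$ and the left side of (2.1) increases by at most $\varepsilon$. Hence all these models satisfy Assumption 2.1 with $2V$ and $2b+1$ in place of $V$ and $b$. Inequality (4.2) also gives Assumption 3.1 in each of the following cases.

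(A) For fixed parameters, $\{\mathcal M_n(\varepsilon,\lambda,\delta)\}$ approximates $\mathcal M_\infty(\varepsilon,\lambda,\delta)$.

(B) If $\varepsilon_n\to0$ and $\delta_n\to\delta$, then for arbitrary $\lambda_n$, both $\{\mathcal M_n(\varepsilon_n,\lambda_n,\delta_n)\}$ and $\{\mathcal M_\infty(\varepsilon_n,\lambda_n,\delta_n)\}$ approximate the model $\mathcal M_\infty$ with bounds $d^l+\delta$.

(C) If $\lambda_n\to\lambda$, then $\{\mathcal M_\infty(\varepsilon,\lambda_n,0)\}$ approximates $\mathcal M_\infty(\varepsilon,\lambda,0)$.

*Each $\mathcal M_\infty(\varepsilon,\lambda,\delta)$ is weakly communicating.* For $\lambda=0$, the set $D$ remains a basic class, and every state outside $D$ has an edge to $z$. For $\lambda>0$, a fixed state in the support of $m$ receives an edge from every other state. In both cases there is exactly one basic class, and every state outside it enters it at a positive rate under all actions. No flow leaves this class, so by (3.3) it carries every invariant measure.

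For $\lambda=0$ the rates from states of $D$ are unchanged, so the set of invariant measures is exactly $\Lambda(D)$. For $\lambda=1$ the matrix $m(i)\Delta_1(i,j)$ is symmetric, so $\mu^*$ remains invariant by Lemma 3.3(a).

*The endpoints.* The upper value of $\mathcal M_\infty(\varepsilon,0,-\varepsilon)$ is at most $v(D)=\underline J$. The lower value of $\mathcal M_\infty(\varepsilon,1,\varepsilon)$ is at least $\mu^*(r)=\overline J$. Writing $J^*(\cdot)$ for the optimal value of a model, we deduce from (A) and part (a) that
$$\limsup_nJ^*(\mathcal M_n(\varepsilon,0,-\varepsilon))\le\underline J,\qquad\liminf_nJ^*(\mathcal M_n(\varepsilon,1,\varepsilon))\ge\overline J.$$
By a diagonal choice, these inequalities persist when $\varepsilon$ is replaced by a sequence $\varepsilon_n$ that tends to $0$ slowly enough. By (B) and part (a), the two sequences of values then converge to $\underline J$ and $\overline J$, respectively.

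*Intermediate points.* Let $-\infty<\underline J<y<\overline J$. Choose $\eta>0$ such that $\mathcal M_\infty$ with bounds $d^l-\eta$ still has a finite lower value.

We claim that for all small $\varepsilon$ and all $\lambda$, the model $\mathcal M_\infty(\varepsilon,\lambda,0)$ has a strictly feasible measure. Otherwise there are $\varepsilon_n\to0$ and $\lambda_n$ such that $\mathcal M_\infty(\varepsilon_n,\lambda_n,-\eta)$ has upper value $-\infty$, and hence optimal value $-\infty$. This contradicts (B) and part (a).

Fix such a small $\varepsilon$. By Remark 3.1(ii), the lower and upper values of $\mathcal M_\infty(\varepsilon,\lambda,0)$ equal a common finite number $v_\varepsilon(\lambda)$. By (C) and part (a), $v_\varepsilon$ is continuous. Moreover, $v_\varepsilon(0)=v(D)=\underline J$ and $v_\varepsilon(1)\ge\mu^*(r)=\overline J$. Choose $\lambda_\varepsilon$ with $v_\varepsilon(\lambda_\varepsilon)=y$. By (A) and part (a), $J^*(\mathcal M_n(\varepsilon,\lambda_\varepsilon,0))\to y$. A diagonal choice of $\varepsilon_n\to0$, together with (B), completes the proof of (b).

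Part (c) follows from (a) and (b). ∎

The condition $\underline J=\overline J$ involves the reward. If convergence is also required after bounded changes of the reward, it reduces to weak communication and the Slater condition.

**Corollary 4.1** *Suppose that Assumptions 2.1 and 3.1 hold and that $J_\infty^*>-\infty$. The following are equivalent.*

(i) *$\mathcal M_\infty$ is weakly communicating and satisfies the Slater condition.*

(ii) *For every bounded function $u$ on $S$, the optimal value of $\mathcal M_\infty$ with reward $r+u$ is the limit of the optimal values along each of its approximating sequences.*

*In particular, (i) implies $J_n^*\to J_\infty^*=\overline J$.*

**Proof** Adding $u$ to all rewards preserves the assumptions, after enlarging $b$ and $g$ and multiplying $V$ by a constant. It also preserves (i).

Assume (i). The Slater policy is feasible for the bounds $d^l-\eta$, for some $\eta>0$. By Theorem 4.1(a), the upper value for these bounds is finite, so a strictly feasible measure exists. Now (ii) follows from Remark 3.1(ii) and Theorem 4.1(c).

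Assume (ii). Then $\underline J=\overline J>-\infty$. So every basic class carries a strictly feasible measure, and Lemma 3.7 for the constant sequence gives a Slater policy. Fix a basic class $D$ and suppose that some $\mu\in\Lambda$ charges $S\setminus D$. Mixing it with a strictly feasible measure, we may take $\mu$ feasible. For $u=M1_{S\setminus D}$, the upper value tends to $\infty$ with $M$, while the lower value stays at most $v(D)$. This contradicts Theorem 4.1(c). Hence $\Lambda=\Lambda(D)$. Since every basic class carries an element of $\Lambda$, the class $D$ is the only one. ∎

**Theorem 4.2** *Suppose that Assumptions 2.1 and 3.1 hold and that $\underline J=\overline J>-\infty$. Let $\varphi_n$ be feasible stationary policies of $\mathcal M_n$ such that $J_n^*-J_n^0(\varphi_n)\to0$ and $\varphi_n\to\varphi$.*

(a) *The policy $\varphi$ has an invariant law $m$ such that $m\otimes\varphi\in\Lambda$ is feasible and has reward $J_\infty^*$.*

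(b) *If $\varphi$ has only one invariant law, then it is optimal for $\mathcal M_\infty$ from every initial state $x$ with $m(x)>0$. If in addition the hypotheses of Lemma 3.1 hold, it is optimal for the initial law $\gamma_\infty$.*

**Proof** (a) By Theorem 4.1, $J_n^0(\varphi_n)\to\overline J=J_\infty^*$. Use (4.1) with $\pi_n=\varphi_n$ and $y_n=J_n^0(\varphi_n)-1/n$. The measures $\mu_n$ have the form $m_n\otimes\varphi_n$, so their subsequential limit has the form $\mu=m\otimes\varphi$. This limit is feasible and satisfies $\mu(r)\ge\overline J$. Hence $\mu(r)=\overline J$.

(b) Uniqueness gives $\mu^x=\mu$ whenever $m(x)>0$. By (3.4), the average reward and costs from $x$ are $\mu(r)$ and $\mu(c^l)$. By Theorem 4.1(a), the optimal value from $x$ is $\overline J$. This proves the first assertion.

Under the hypotheses of Lemma 3.1, $\mu^\varphi_{\infty,T}(f)$ is bounded for $T\ge1$. By Lemmas 3.2(a) and 3.4, every sequence $T_k\to\infty$ has a subsequence along which $\mu^\varphi_{\infty,T_k}$ converges to an invariant measure $m'\otimes\varphi$. By uniqueness, $m'=m$. Since $|c|\le g\ll f$, it follows that $\mu^\varphi_{\infty,T}(c^l)\to\mu(c^l)$ for $0\le l\le p$. ∎

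**Remark 4.1** In the setting and notation of [19], Lemma 3.1 applies with
$$U=w^2,\qquad f=\rho_1w^2,\qquad g=(p+1)Mw,\qquad b=\kappa_1.$$
Irreducibility makes $S$ the only basic class and makes invariant laws unique. Thus Corollary 4.1 and Theorem 4.2 contain Theorems 4.1 and 4.2 of [19]. The rate bound $q_n^*\le Lw$, the drift inequality for $w^{2+\eta}$ and the irreducibility of the finite models are not needed.

The first example lies outside the scope of any drift inequality of the form (3.2).

**Example 4.1** A server attends $p\ge1$ queues with arrival rates $\alpha_k>0$. An action is a vector $a\ge0$ with $\sum_ka_k\le1$, and a nonempty queue $k$ is served at rate $\nu_ka_k$. Assume $\rho:=\sum_k\alpha_k/\nu_k<1$. The reward is a continuous function of $a$, the costs are $c^k(i,a)=i_k$, and the system starts empty. In $\mathcal M_n$, arrivals to a queue of length $n$ are rejected.

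Take $U=0$, $f(i)=\sum_ki_k$, a constant $g$, and
$$V(i)=L\sum_ki_k^2/\nu_k,\qquad L:=p/(1-\rho).$$
Let $\psi_n$ give full effort to a longest queue. Then
$$Q_nV(i,\psi_n)\le2L-2p\max_ki_k,$$
which gives Assumption 2.1(c). The left side of (2.1) is at most $2Lf(i)$, and the other assumptions are immediate. The whole state space is the only basic class. Hence $J_n^*\to J_\infty^*$ under the Slater condition, although the idle policy is reducible and transient.

**Example 4.2** Assumption 2.1(d) cannot be dropped, even for irreducible chains without control. Let $S=\{0,1,\dots\}$, $p=0$, $\gamma_n=\delta_0$ and $r_n(i)=-i$, with birth rate $1$ and death rate $2$. Let $\mathcal M_n$ have the same rates on $\{0,\dots,n\}$, except that state $n$ jumps only to $n-1$, at rate $n2^{-n}$.

All the other assumptions hold with $U=g=0$, $f(i)=i$, $C=\{0,1\}$ and $V(i)=4(2^i+i^2)$. Indeed, $Q_nV(i)=4(3-2i)$ for $0<i<n$, and $Q_nV(n)\le-2n$. The invariant law of $\mathcal M_n$ has weights proportional to $2^{-i}$ for $i<n$ and to $2/n$ at $n$. Thus $J_n^*\to-2$, whereas $\underline J=\overline J=-1$.

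**Example 4.3** Uniqueness of the invariant law cannot be dropped from Theorem 4.2(b). Let $S_n=\{0,1\}$, $A(i)=[0,1]$, $r_n(i,a)=i-a$, $c_n^1(i,a)=i$, $d_n^1=1/2$ and $\gamma_n=\delta_0$. The state switches at rate $a$ in $\mathcal M_\infty$ and at rate $a+1/n$ in $\mathcal M_n$. The policy $a\equiv0$ is optimal in every $\mathcal M_n$ with $n<\infty$, with value $1/2$. By Corollary 4.1, $J_\infty^*=1/2$. In $\mathcal M_\infty$, however, this policy earns $0$.
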